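# MINIMAX RECURSIVE FORECAST COMBINATION FOR ARBITRARY AND TRENDING FORECASTS

Claude

*Autonomous unpublished manuscript*

This paper determines, up to one logarithmic factor, the cost of tracking the best time varying convex combination of any given sequence of forecasts under the square loss. The forecasts may trend in any way, and one polynomial time recursion attains the bound for all of them. Explicit minimax rates follow for integrated forecast errors, under both the square and the absolute loss.

## 1. INTRODUCTION

This paper asks how well forecasts can be combined online when the best weights change over time and the individual forecasts drift away from the target. There are two main contributions. (1) We identify the minimax regret separately for every sequence of forecasts, and we attain it with a recursion that knows neither the future forecasts nor how much the weights change. (2) We evaluate this regret when the forecast errors have deterministic, stochastic, or fractional trends. For example, take $K$ forecasts with unit root errors, $T$ periods, and weights of total variation $P$. Up to logarithms, the minimax regret is

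$$\min\left\{T,\ (TP)^{2/3}+\min\left(K,T^{2/3}\right)\right\}.$$

Time varying combination weights go back to Bates and Granger (1969); see Chen and Maung (2023) for a nonparametric treatment. Guarantees for dependent data have required well-behaved individual forecast errors. Yang (2004) keeps each forecast within a bounded distance of the conditional mean. Sancetta (2010), building on Herbster and Warmuth (2001), replaces this with a tail condition and tracks changing weights. He admits a trend only if it is common to the target and all the forecasts, so that it cancels. Giraud, Roueff, and Sanchez-Perez (2015) sharpen his bounds for fixed weights and processes with bounded moments.

These conditions fail when some forecasts miss a trend, even if a combination of them is cointegrated with the target. Time varying cointegrating regressions have an asymptotic estimation theory (Park and Hahn, 1999; Phillips, Li, and Gao, 2017). That theory concerns smooth coefficients and a fixed number of regressors.

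In machine learning, fast tracking rates for curved losses were obtained by Baby and Wang (2021) and improved by Zhang, Zhao, and Sugiyama (2025). Li et al. (2026) find the optimal dependence on the dimension. These are worst case rates for bounded gradients. Rescaled to the size of unit root errors, they give no sublinear bound, even for fixed weights. Jacobsen and Cutkosky (2024) and Pai and Zheng (2026) handle unbounded regressions by means of an auxiliary forecast, as we do, with bounds that are polynomial in the number of regressors. Rakhlin and Sridharan (2014) characterize regret for the worst regressors, and Mourtada (2023) does so for a known set of Gaussian means. I know of no earlier online procedure that is nearly optimal for each sequence of forecasts.

The closest antecedents of our complexity measure are in batch regression. Zhang (2013) shows that Kolmogorov widths determine the minimax risk over an $\ell_1$ ball for any known design, up to a logarithm. Dalalyan, Hebiri, and Lederer (2017) use the distance of the regressors from a subspace to analyze the lasso. Online, the approximating subspace depends on future data, and the main difficulty is to do without it.

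Section 2 gives the algorithm and the main results. Section 3 discusses the conditions and other loss functions. All proofs are in the Appendix.

## 2. RECURSIVE COMBINATION OF ARBITRARY FORECASTS

At each date $t=1,\dots,T$ we observe forecasts $X_t\in\mathbb R^K$, $K\ge2$, and a benchmark forecast $b_t$. We announce $\hat Y_t$ and then observe $Y_t$. Write $\bar X_t$ for the equally weighted forecast and $D_{tk}:=X_{tk}-\bar X_t$.

**Condition 1.** For known $B,M>0$ and all $t,k$, we have $|Y_t-b_t|\le B$ and $|D_{tk}|\le MB$.

The constant $M$ may be very large, because it enters only through

$$L:=\lceil 4\log_2(2KT(1+M))\rceil .$$

Let $\mathcal S^K$ be the unit simplex. For $P\in[0,T]$, let $\mathcal U(P)$ be the set of paths $u_1,\dots,u_T\in\mathcal S^K$ with $\sum_{t<T}|u_{t+1}-u_t|_1\le P$. The regret is

$$\mathrm{Reg}(P):=\sum_{t=1}^T(Y_t-\hat Y_t)^2-\min_{u\in\mathcal U(P)}\sum_{t=1}^T(Y_t-\langle u_t,X_t\rangle)^2 .$$

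Trending forecast errors $R_{tk}:=Y_t-X_{tk}$ are described as follows. All data at date 0 are set to zero.

**Condition 2.** For some $H\in[0,1]$, $|R_{tk}-R_{sk}|\le B(t-s)^H$ for all $k$ and $0\le s<t\le T$.

Here $H=0$ corresponds to stationary errors, $H=1/2$ to unit roots, and $H=1$ to linear trends (see Section 3.1). Condition 2 implies Condition 1 with

$$b_t=\bar X_t+(Y_{t-1}-\bar X_{t-1}),\qquad M=2T. \tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1. Recursive Choice of the Combination

Let $\mathcal C_t:=[\min_kX_{tk},\max_kX_{tk}]$, the set of convex combinations at date $t$. Let $\mathcal J_t:=\mathcal C_t\cap[b_t-B,b_t+B]$. If this set is empty, let $\mathcal J_t$ consist of the point of $\mathcal C_t$ nearest to $b_t$. In both cases $\mathcal J_t$ contains $Y_t^*$, the point of $\mathcal C_t$ nearest to $Y_t$.

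The basic recursion has a scale $\sigma\ge B$, a penalty $\lambda\ge1/T$, and a shift size $q\in[0,1]$. It uses $N:=K(T+1)$ regressors:

$$z_{t,(k,0)}:=D_{tk}/\sigma,\qquad z_{t,(k,s)}:=qD_{tk}1_{\{t\ge s\}}/\sigma,\quad s=1,\dots,T.$$

Time is divided into epochs.

**Algorithm 1**

At the start of each epoch set $w=0\in\mathbb R^N$, $\Gamma=0\in\mathbb R^{N\times N}$, $E=0$, and $S=\mathrm{diag}(S_1,\dots,S_N)$ with $S_i=1/(\lambda N)$. At all times write

$$\Omega:=S^{-1}+\Gamma,\qquad Q:=E-\tfrac12\lambda^2\operatorname{tr}S .$$

At date $t$:

1. Call $t$ a *closing date* if both $Q+1>\lambda L$ and $\max_k\sum_sD_{sk}^2>(\sigma\lambda/2)^2$. The sum runs over the current epoch up to and including $t$. On a closing date set $w=0$.
2. Let $f_t=\bar X_t+\sigma\langle w,z_t\rangle$. Announce the point $\hat Y_t$ of $\mathcal J_t$ nearest to $f_t$.
3. Observe $Y_t$. Set the working target $\tilde Y_t=\hat Y_t$ if $\hat Y_t=Y_t^*$, and $\tilde Y_t=Y_t$ otherwise. Put $y_t=(\tilde Y_t-\bar X_t)/\sigma$.
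4. If $t$ is a closing date, start a new epoch at $t+1$. Otherwise let $\tau$ run from 0 to 1, with
$$\frac{d\Gamma}{d\tau}=z_tz_t',\qquad \frac{dw}{d\tau}=\Omega^{-1}z_t\,(y_t-\langle w,z_t\rangle), \tag{2}$$
and double $S_i$ whenever $|w_i|$ reaches $\lambda S_i$. Then add $\min(1,2\Lambda_t)$ to $E$, where $\Lambda_t:=\int_0^1z_t'\Omega^{-1}z_t\,d\tau$.

No numerical integration is needed. Let $g=y_t-\langle w,z_t\rangle$ and $h=z_t'\Omega^{-1}z_t$ be the current values. After a further time $\tau$ without a doubling, $w$ has moved by $\tau g(1+\tau h)^{-1}\Omega^{-1}z_t$, and the integral has grown by $\ln(1+\tau h)$. The next doubling is therefore found by solving linear equations. By Lemma A.2 an epoch has at most $NL$ doublings, so the number of operations is polynomial in $K$, $T$, and $L$.

**Algorithm 2**

Run Algorithm 1 with $\sigma=2B$, for every power of two $\lambda\in[1/T,16T]$ and every $q\in\{0,1,2^{-1},\dots,2^{-L}\}$. Announce the average of the resulting forecasts $\hat Y_t^{(j)}$, with weights proportional to

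$$\exp\Big\{-\sum_{s<t}(Y_s-\hat Y_s^{(j)})^2/(8B^2)\Big\}.$$

The announced forecast always lies in $\mathcal C_t$.

### 2.2. Motivation via Penalized Least Squares

If $S$ were fixed, (2) would be recursive ridge regression. Equivalently, it would be a Kalman filter for random walk weights, in which $S_{(k,s)}$ governs the variance of the shift in weight $k$ at date $s$. Its regret against coefficients $v$ is a penalty $\sum_iv_i^2/S_i$ plus a log determinant (Vovk, 2001; Azoury and Warmuth, 2001).

The doubling rule has two effects. It turns the quadratic penalty into an $\ell_1$ penalty, which here is the total variation of the weights. It also subtracts $\lambda^2\operatorname{tr}S/2$ from the regret. If the regressors lie within $\lambda/2$ of a subspace, this term pays for the whole log determinant outside that subspace. The argument applies to every subspace at once, so the algorithm never has to find one.

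Negative regret from increasing learning rates is an idea of Bubeck, Lee, and Eldan (2017) and Agarwal et al. (2017). Luo, Wei, and Zheng (2018) combine it with a Newton step. Feeding in an observation gradually follows Garrigues and El Ghaoui (2008). The working target is a variant of the constraint reduction of Cutkosky and Orabona (2018).

### 2.3. Theoretical Performance

For an interval of dates $I$ and $p\in[0,1]$, let $\mathcal A(I,p)\subset\mathbb R^I$ consist of the vectors

$$(D_{tk})_{t\in I}\quad\text{and}\quad(pD_{tk}1_{\{t\ge s\}})_{t\in I},\qquad k\le K,\ s\in I .$$

Minimizing over linear subspaces $V\subseteq\mathbb R^I$ and using Euclidean distance, define

$$d_\sigma(I,p):=\min_V\Big\{\dim V+\sigma^{-1}\max_{a\in\mathcal A(I,p)}\operatorname{dist}(a,V)\Big\}.$$

Given $P$, put $p:=\min(P,1)$ and $m:=\max(1,\lceil P\rceil)$. The *tracking dimension* of the forecasts is

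$$\mathcal D_\sigma(P):=\max\sum_jd_\sigma(I_j,p),$$

where the maximum is over collections of at most $m$ disjoint intervals. It depends only on the disagreement among the forecasts. It is at most $T$ and is nonincreasing in $\sigma$.

**THEOREM 1.** *Under Condition 1, Algorithm 2 satisfies, for all $P\in[0,T]$ simultaneously,*

$$\mathrm{Reg}(P)\le170\,B^2L\,(\mathcal D_B(P)+1).$$

**THEOREM 2.** *Fix any $X_1,\dots,X_T$, any $B>0$, and any $P\in[0,T]$. Consider any forecasting rule, which may know all of these in advance and may forecast outside $\mathcal C_t$. There is a sequence $(b_t,Y_t)$ with $|Y_t-b_t|\le B$ on which*

$$\mathrm{Reg}(P)\ge cB^2\mathcal D_B(P).$$

Thus $\mathcal D_B(P)$ is the effective number of parameters in the problem. Apart from the additive one, advance knowledge of the forecasts and unlimited computation are together worth at most a factor of order $L$.

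We now evaluate the regret for trending errors. For $\kappa\in\{0,1\}$ let

$$\varepsilon'_\kappa:=\left(\frac{P}{T^{1-H}}\right)^{\frac2{2+\kappa}},\qquad
\varepsilon''_\kappa:=\min\left\{\frac KT+\left(\frac{KP^2}{T^2}\right)^{\frac1{2H+2+\kappa}},\ \left(\frac{1+P}{T}\right)^{\frac1{2H+1+\kappa}}\right\},$$

and $\varepsilon_\kappa:=\min(1,\varepsilon'_\kappa+\varepsilon''_\kappa)$. The case $\kappa=0$ is used in Section 3.3.

**THEOREM 3.** *Under Condition 2, Algorithm 2 with (1) satisfies $\mathrm{Reg}(P)\le CB^2L\,T\varepsilon_1$ for all $P\in[0,T]$, without knowledge of $H$. Conversely, for all $T,K,H,B,P$ and every forecasting rule, some data satisfying Condition 2 give $\mathrm{Reg}(P)\ge cB^2T\varepsilon_1$.*

Ignoring logarithms, the average regret can be made to vanish exactly when $P=o(T^{1-H})$. The rate simplifies from the unit root onward.

**COROLLARY 1.** *If $H\ge1/2$, then $T\varepsilon_1$ is within absolute constant factors of*

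$$\min\left\{T,\ T^{(1+2H)/3}P^{2/3}+\min\left(K,T^{(2H+1)/(2H+2)}\right)\right\}.$$

For stationary errors, the number of forecasts and the variation of the weights multiply, through the term $(KTP^2)^{1/3}$. With unit root errors their costs add. This separation fails for every $H<1/2$, as the choice $P=1$, $K\asymp T^{(1+2H)/3}$ shows.

## 3. DISCUSSION

### 3.1. Remarks on Condition 2

Condition 2 follows from a tail condition like that of Sancetta (2010), imposed on increments. No further restriction on dependence is needed.

**COROLLARY 2.** *Suppose that, for some $c_1\ge1$ and $c_2,c_3>0$, and all $k$, $s<t$, and $x>0$,*

$$\Pr\left(|R_{tk}-R_{sk}|>x(t-s)^H\right)\le c_1\exp\{-c_2x^{c_3}\}.$$

*For $\delta\in(0,1)$, use $B=[c_2^{-1}\ln(c_1KT^2/\delta)]^{1/c_3}$. Then the upper bound of Theorem 3 holds with probability at least $1-\delta$.*

For example, partial sums of centered stationary Gaussian sequences with uniformly bounded spectral densities have $H=1/2$. Fractional Brownian motion has $H$ equal to its Hurst index.

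### 3.2. Remarks on Condition 1

The benchmark need not be accurate. It only has to have errors that do not trend, which can be arranged by ordinary, repeated, or seasonal differencing of $Y_t-\bar X_t$. Theorem 1 then exploits whatever structure the forecasts have.

**Example 1**

Suppose the $D_{tk}$ are linear combinations of $r$ common factors, with fixed loadings, plus remainders whose root mean square is at most $\rho$. Then $\mathcal D_B(0)\le r+\rho\sqrt T/B$. The factors may be polynomial trends, cycles of unknown period, or integrated processes, and they need not be estimated.

**Example 2**

Forecasts of the form $\pm x_{tj}$ with $P=0$ give online regression over an $\ell_1$ ball. Gerchinovitz and Yu (2014) find the rate for the worst bounded regressors. Theorems 1 and 2 give it for each sequence of regressors.

### 3.3. Other Loss Functions

Let $l(y,\cdot)$ be convex, $G$-Lipschitz, and minimized at $y$. The absolute and quantile losses are examples. Call a path *cointegrating* if $\sum_t(Y_t-\langle u_t,X_t\rangle)^2\le B^2T$. Let $\mathrm{Reg}_l(P)$ be the supremum of the regret, under $l$, against cointegrating paths in $\mathcal U(P)$.

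We use a grid of quadratic surrogates, in the spirit of van Erven and Koolen (2016). In Algorithm 1, replace the working target by

$$\tilde Y_t=\hat Y_t-\sigma l_t'/G. \tag{3}$$

Here $l'_t=0$ if $\hat Y_t=Y_t^*$, and otherwise $l_t'$ is a subgradient of $l(Y_t,\cdot)$ at $\hat Y_t$. In Algorithm 2, let $\sigma$ also range over $B,2B,\dots,2^LB$, and use weights proportional to $\exp\{-\sum_{s<t}l(Y_s,\hat Y_s^{(j)})/(GB\sqrt T)\}$.

**THEOREM 4.** *Under Condition 2, this procedure with (1) satisfies $\mathrm{Reg}_l(P)\le CGBL\,T\sqrt{\varepsilon_0}$ for all $P\in[0,T]$. For the absolute loss, every rule has $\mathrm{Reg}_l(P)\ge cBT\sqrt{\varepsilon_0}$ on some data satisfying Condition 2.*

For $H=0$ this is the familiar rate $\sqrt{T(1+P)}$. For unit roots it is $T^{3/4}\sqrt P+\min(\sqrt{KT},T^{3/4})$, capped at $T$.

### 3.4. The Weights Must Use the Current Forecasts

Sancetta (2010) chooses the weights before seeing $X_t$, whereas our implied weights depend on $X_t$. Under trends this change is necessary.

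**PROPOSITION 1.** *Let $K=2$, $H\ge1/2$, and $B=3$. Any rule $\hat Y_t=\langle w_t,X_t\rangle$ whose weights $w_t\in\mathcal S^2$ depend only on data before $t$ has $\mathrm{Reg}(0)\ge cT$ on some data satisfying Condition 2.*

On the same class, Theorem 3 gives $\mathrm{Reg}(0)=O(\ln T)$.

### 3.5. Further Remarks

Some logarithm is needed in Theorem 1. For the constant forecasts $\pm B$ we have $\mathcal D_B(0)\le1$, while the minimax regret has order $B^2\ln T$ (Vovk, 2001). We have not determined the exact logarithmic factor for each sequence.

Optimality for each sequence of forecasts is proved for the square loss only, and the worst case in Theorem 2 ranges over benchmarks as well as targets. The lower bounds in Theorems 3 and 4 involve no external benchmark. Finally, the algorithm takes $T$, $B$, and $M$ as inputs, and it costs much more than the $O(K)$ operations per period of a gradient method.

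## REFERENCES

Agarwal, A., H. Luo, B. Neyshabur, & R.E. Schapire (2017) Corralling a band of bandit algorithms. *Conference on Learning Theory*.

Azoury, K.S. & M.K. Warmuth (2001) Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 211–246.

Baby, D. & Y.-X. Wang (2021) Optimal dynamic regret in exp-concave online learning. *Conference on Learning Theory*.

Bates, J.M. & C.W.J. Granger (1969) The combination of forecasts. *Operational Research Quarterly* 20, 451–468.

Bubeck, S., Y.T. Lee, & R. Eldan (2017) Kernel-based methods for bandit convex optimization. *ACM Symposium on Theory of Computing*.

Cesa-Bianchi, N. & G. Lugosi (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Chen, B. & K. Maung (2023) Time-varying forecast combination for high-dimensional data. *Journal of Econometrics* 237.

Cutkosky, A. & F. Orabona (2018) Black-box reductions for parameter-free online learning in Banach spaces. *Conference on Learning Theory*.

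Dalalyan, A.S., M. Hebiri, & J. Lederer (2017) On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

Garrigues, P. & L. El Ghaoui (2008) An homotopy algorithm for the Lasso with online observations. *Advances in Neural Information Processing Systems* 21.

Gerchinovitz, S. & J.Y. Yu (2014) Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoretical Computer Science* 519, 4–28.

Gill, R.D. & B.Y. Levit (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Giraud, C., F. Roueff, & A. Sanchez-Perez (2015) Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. *Annals of Statistics* 43, 2412–2450.

Herbster, M. & M.K. Warmuth (2001) Tracking the best linear predictor. *Journal of Machine Learning Research* 1, 281–309.

Jacobsen, A. & A. Cutkosky (2024) Online linear regression in dynamic environments via discounting. *International Conference on Machine Learning*.

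Li, Y., W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, & Z. Lin (2026) Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

Luo, H., C.-Y. Wei, & K. Zheng (2018) Efficient online portfolio with logarithmic regret. *Advances in Neural Information Processing Systems* 31.

Mourtada, J. (2023) Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Pai, C.-F. & Y. Zheng (2026) Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364.

Park, J.Y. & S.B. Hahn (1999) Cointegrating regressions with time varying coefficients. *Econometric Theory* 15, 664–703.

Phillips, P.C.B., D. Li, & J. Gao (2017) Estimating smooth structural change in cointegration models. *Journal of Econometrics* 196, 180–195.

Rakhlin, A. & K. Sridharan (2014) Online non-parametric regression. *Conference on Learning Theory*.

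Sancetta, A. (2010) Recursive forecast combination for dependent heterogeneous data. *Econometric Theory* 26, 598–631.

van Erven, T. & W.M. Koolen (2016) MetaGrad: Multiple learning rates in online learning. *Advances in Neural Information Processing Systems* 29.

Vovk, V. (2001) Competitive on-line statistics. *International Statistical Review* 69, 213–248.

Yang, Y. (2004) Combining forecasting procedures: Some theoretical results. *Econometric Theory* 20, 176–222.

Zhang, L. (2013) Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics* 41, 2149–2175.

Zhang, Y.-J., P. Zhao, & M. Sugiyama (2025) Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *International Conference on Machine Learning*.

## APPENDIX: Proofs

### A.1. Proofs of the Main Results

The proofs rely on the lemmas in Section A.2 and on the following standard facts. Let $J$ forecasts be averaged with weights proportional to $\exp\{-\eta\times\text{past loss}\}$ (Cesa-Bianchi and Lugosi, 2006, Sects. 2.2 and 3.3).

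(a) If $\exp\{-\eta\times\text{loss}\}$ is concave on the convex hull of the forecasts at each date, the regret to each forecast is at most $\eta^{-1}\ln J$.

(b) If the loss is convex and the $J$ losses differ by at most $\Delta$ at each date, this regret is at most $\eta^{-1}\ln J+\eta T\Delta^2/8$.

We also use Khintchine's inequality, $\mathrm E|\langle\zeta,a\rangle|\ge|a|_2/\sqrt3$, where $\zeta$ is a vector of independent symmetric signs.

**Proof of Theorem 1.** For each copy of Algorithm 1 and every $x\in\mathcal C_t$,

$$(Y_t-\hat Y_t)^2-(Y_t-x)^2\le(\tilde Y_t-\hat Y_t)^2-(\tilde Y_t-x)^2 .$$

If $\hat Y_t\ne Y_t^*$ this is an identity. Otherwise it is the projection inequality $(Y_t-Y_t^*)^2+(Y_t^*-x)^2\le(Y_t-x)^2$. By Lemma A.4 with $\sigma=2B$, some copy therefore has regret at most $164B^2L(\mathcal D_B(P)+1)$.

Either $\mathcal J_t$ is a single point, or all its points are within $2B$ of $Y_t$. Hence $x\mapsto\exp\{-(Y_t-x)^2/(8B^2)\}$ is concave on $\mathcal J_t$. There are at most $L(L+2)$ copies, and $L\ge8$. By (a), averaging adds at most $8B^2\ln(L(L+2))\le5B^2L$. ∎

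**Proof of Theorem 2.** Take disjoint intervals that attain $\mathcal D_B(P)$. If $m=1$ we may take the whole sample, because restricting a subspace to fewer dates shows that $d_B(I,p)$ is nondecreasing in $I$.

*Admissible paths.* A vector of $\mathcal A(I,p)$ has the form $a_t=\chi(t)D_{tk}$, where $\chi(t)=1_{\{t\in I\}}$ or $\chi(t)=p1_{\{t\in I,\,t\ge s\}}$. In each interval we shall select vectors $a_i$, with associated $(\chi_i,k_i)$, and coefficients $\theta_i\ge0$ whose sum over that interval is at most $1/8$. Let $\iota$ be the equal weights and $\iota_k$ the $k$th vertex of $\mathcal S^K$. Summing over all intervals, put

$$u_t=\iota+\sum_i\theta_i\chi_i(t)(\iota_{k_i}-\iota).$$

Then $u_t\in\mathcal S^K$, and $\langle u_t,X_t\rangle=\bar X_t+\sum_i\theta_ia_{it}$ on each interval.

If $m=1$, each $\chi_i$ has variation at most $p=P$, so the path has variation at most $P/4$. If $m\ge2$, each $\chi_i$ has variation at most 2, so the path has variation at most $m/2\le P$. Hence $u\in\mathcal U(P)$.

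Outside the intervals set $Y_t=b_t=\bar X_t$. Generate the data independently across intervals. Fix one interval $I$ and write $d=d_B(I,p)$.

*Case $d\ge1$.* Let $r=\lceil d/2\rceil\le d$. Every subspace of dimension at most $r-1$ lies at distance greater than $Bd/2$ from some vector of $\mathcal A(I,p)$. Choose $a_1,\dots,a_r\in\mathcal A(I,p)$ spanning a parallelepiped of maximal volume, which is positive. Each $a_i$ is at distance at least $Bd/2$ from the span of the others, since otherwise replacing it would increase the volume.

With $\varphi$ as in Lemma A.5, draw the $\theta_i$ independently from $\varphi_{1/(16r)}$ translated to $[0,1/(8r)]$. Let

$$Y_t=\langle u_t,X_t\rangle+\xi_t,\qquad b_t=\langle u_t,X_t\rangle+\tilde\xi_t,$$

with independent noises of density $\varphi_{B/2}$. Then $|Y_t-b_t|\le B$. Because $\xi_t$ is centered and independent of $(\hat Y_t,u_t)$, the expected regret on $I$ is

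$$\sum_{t\in I}\mathrm E(\hat Y_t-\langle u_t,X_t\rangle)^2\ge\frac{rB^2}{\pi^2(8+32^2)}\ge cB^2d\qquad\text{[by Lemma A.5]}.$$

*Case $d<1$.* The minimizing subspace is $\{0\}$, so some $a\in\mathcal A(I,p)$ has $|a|_2=Bd$. Let $b_t=\bar X_t$ and $Y_t=\bar X_t+B\zeta_t$ with independent signs. The rule has expected loss at least $B^2|I|$. With $\theta=\frac18 1_{\{\langle\zeta,a\rangle>0\}}$, the path has loss $B^2|I|-2\theta B\langle\zeta,a\rangle+\theta^2|a|_2^2$. By Khintchine's inequality, the expected regret on $I$ is at least

$$\frac{B|a|_2}{8\sqrt3}-\frac{|a|_2^2}{64}\ge \frac{B^2d}{20}.$$

Summing over intervals gives expected regret at least $cB^2\mathcal D_B(P)$, so some realization has at least this regret. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1 and Lemma A.6 with $\kappa=1$, because $1/\lfloor1/\varepsilon_1\rfloor\le2\varepsilon_1$.

For the lower bound, apply Lemma A.7 with $\kappa=1$. Draw independent $\alpha_i\sim\varphi_{1/\sqrt n}$ and $\xi_t\sim\varphi_1$, and set $Y_t=\sum_i\alpha_i\psi_{it}+\xi_t$. As $|Y_t|\le2$, Condition 2 holds with $B=6$. The expected regret is at least $\sum_t\mathrm E(\hat Y_t-\sum_i\alpha_i\psi_{it})^2$.

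On the support of each $\psi_i$ with $|\psi_i|_2^2\ge cn$, condition on the other data and apply Lemma A.5 with $r=1$. Each such support contributes at least $c$. The total is at least $cT/n\ge cT\varepsilon_1$. For general $B$, multiply the data by $B/6$. ∎

**Proof of Corollary 1.** Let $Z=T^{(1+2H)/3}P^{2/3}=T\varepsilon_1'$ and $Z_0=T^{(2H+1)/(2H+2)}$. Then

$$T\varepsilon_1''=\min\left\{K+(KZ^3)^{1/(2H+3)},\ Z_0(1+P)^{1/(2H+2)}\right\}\ge\min(K,Z_0).$$

As $2H+3\ge4$, the first entry is at most $2K+Z$. As $2H+2\ge3$, the second is at most $2Z_0$ when $P\le1$ and at most $2Z$ when $P>1$. ∎

**Proof of Corollary 2.** Apply the union bound to the at most $KT^2$ inequalities in Condition 2. ∎

**Proof of Theorem 4.** Fix a cointegrating path in $\mathcal U(P)$ and let $x_t=\langle u_t,X_t\rangle$. For each copy,

$$l(Y_t,\hat Y_t)-l(Y_t,x_t)\le l_t'(\hat Y_t-x_t)
=\frac G{2\sigma}\left[(\tilde Y_t-\hat Y_t)^2-(\tilde Y_t-x_t)^2+(\hat Y_t-x_t)^2\right].$$

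The inequality holds by convexity, or because $Y_t^*$ minimizes $l(Y_t,\cdot)$ on $\mathcal C_t$. Moreover,

$$|\hat Y_t-x_t|\le|\hat Y_t-Y_t^*|+|Y_t^*-x_t|\le2B+|Y_t-x_t|,$$

so $\sum_t(\hat Y_t-x_t)^2\le10B^2T$.

Let $n=\lfloor1/\varepsilon_0\rfloor\le T$ and take the grid value $\sigma\in[B\sqrt n,2B\sqrt n)$. By Lemmas A.4 and A.6, some copy has regret at most

$$\frac{CG}{\sigma}\left(\sigma^2L\frac Tn+B^2T\right)\le\frac{CGBLT}{\sqrt n}.$$

By (b) with $\Delta=2GB$, averaging adds at most $CGBL\sqrt T$. This proves the upper bound.

For the lower bound, apply Lemma A.7 with $\kappa=0$ and let the $Y_t$ be independent signs. Condition 2 holds with $B=6$, and every rule has expected loss at least $T$. Choose $\alpha_i=\operatorname{sign}\langle Y,\psi_i\rangle$. The resulting path has errors at most 2, so it is cointegrating.

Since $|Y_t-x|=1-Y_tx$ for $|x|\le1$, its loss is $T-\sum_i|\langle Y,\psi_i\rangle|$. By Khintchine's inequality, the expected regret is at least $cT/\sqrt n\ge cT\sqrt{\varepsilon_0}$. Rescale as before. ∎

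**Proof of Proposition 1.** Let $Y_t=t^H$ and $X_{t1}=-X_{t2}=\zeta_t$, with independent signs. Condition 2 holds with $B=3$. As $w_t$ is independent of $\zeta_t$, the expected loss of the rule is at least $\sum_tt^{2H}$.

Let $Z=\sum_tt^H\zeta_t$. By Khintchine's inequality, $\mathrm E|Z|\ge T/3$. The fixed combination $v\zeta_t$ has loss $\sum_tt^{2H}-2vZ+v^2T$. Taking $v=\operatorname{sign}(Z)/3$ gives expected regret at least $T/9$. ∎

### A.2. Technical Lemmas

Lemmas A.1–A.4 assume Condition 1. They apply to Algorithm 1 with $\sigma=2B$, and to its variant (3) with any $\sigma\ge B$. Write $\hat e_t:=(\tilde Y_t-\hat Y_t)/\sigma$.

**LEMMA A.1.** *At every date, $|\hat e_t|\le\min\{1,|\tilde Y_t-f_t|/\sigma\}$ and $|y_t|\le1+M$.*

**Proof.** If $\hat Y_t=Y_t^*$, then $\hat e_t=0$. Otherwise $\mathcal J_t$ contains two points, so $|Y_t-\hat Y_t|\le2B$. Thus $|\hat e_t|\le1$ for either working target.

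Being the projection of $f_t$ on $\mathcal J_t$, the point $\hat Y_t$ lies between $f_t$ and $Y_t^*$. Either working target lies weakly on the same side of $\hat Y_t$ as $Y_t^*$. Hence $\hat Y_t$ lies between $f_t$ and $\tilde Y_t$, which proves the first claim. The second follows from $|\hat Y_t-\bar X_t|\le MB\le M\sigma$. ∎

The next lemma is the main step.

**LEMMA A.2.** *Within an epoch, $\lambda\operatorname{tr}S\le3T^2(1+M)^2$, and each $S_i$ is doubled at most $L-2$ times. If $I$ is the set of nonclosing dates of the epoch processed so far, then for every $v\in\mathbb R^N$,*

$$\sum_{t\in I}\left[\hat e_t^2-(y_t-\langle v,z_t\rangle)^2\right]\le Q+\frac\lambda2+\lambda L|v|_1 .$$

**Proof.** Let $s_0=1/(\lambda N)$ and $e_t=y_t-\langle v,z_t\rangle$. Along (2), let $g_t(\tau)=y_t-\langle w,z_t\rangle$. Consider

$$\Phi:=(w-v)'\Omega(w-v),$$

which starts at $|v|_2^2/s_0$. Between doublings,

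$$\frac{d\Phi}{d\tau}=\langle w-v,z_t\rangle^2+2g_t\langle w-v,z_t\rangle=e_t^2-g_t^2 .$$

When $S_i$ goes from $s$ to $2s$ we have $|w_i|=\lambda s$, so $\Phi$ changes by

$$-\frac{(w_i-v_i)^2}{2s}\le-\frac{\lambda^2s}2+\lambda|v_i|-\frac{v_i^2}{2s}.$$

Suppose coordinate $i$ has been doubled $n_i$ times. Over these doublings, the values $s$ sum to $S_i-s_0$, and the values $1/(2s)$ sum to $1/s_0-1/S_i$. Therefore

$$\Phi\le\sum_{t}\int(e_t^2-g_t^2)\,d\tau-\frac{\lambda^2}2\operatorname{tr}S+\frac\lambda2+\lambda\sum_in_i|v_i|+\sum_i\frac{v_i^2}{S_i}. \tag{A.1}$$

This holds after any finite number of doublings, including partway through a date.

Take $v=0$ in (A.1), and use $\Phi\ge0$ and Lemma A.1. This gives

$$\lambda\operatorname{tr}S\le1+2T(1+M)^2/\lambda\le3T^2(1+M)^2 .$$

Hence $2^{n_i+2}=4\lambda NS_i\le24KT^3(1+M)^2\le2^L$. In particular, the recursion is well defined.

For general $v$,

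$$\Phi\ge\sum_i\frac{(w_i-v_i)^2}{S_i}\ge\sum_i\frac{v_i^2}{S_i}-2\lambda|v|_1\qquad\text{[because }|w_i|\le\lambda S_i\text{]}.$$

Combining this with (A.1),

$$\sum_{t\in I}\left(\int_0^1g_t^2\,d\tau-e_t^2\right)\le-\frac{\lambda^2}2\operatorname{tr}S+\frac\lambda2+\lambda L|v|_1. \tag{A.2}$$

Finally, $dg_t/d\tau=-(z_t'\Omega^{-1}z_t)g_t$, and doublings leave $g_t$ unchanged. Thus $g_t(\tau)^2\ge g_t(0)^2e^{-2\Lambda_t}$. Lemma A.1 gives $\hat e_t^2\le\min(1,g_t(0)^2)$, so

$$\hat e_t^2-\int_0^1g_t^2\,d\tau\le\hat e_t^2(1-e^{-2\Lambda_t})\le\min(1,2\Lambda_t).$$

These terms sum to $E$. Adding (A.2) completes the proof. ∎

**LEMMA A.3.** *With $I$ as in Lemma A.2, suppose every column $a_i=(z_{ti})_{t\in I}$ lies within $\lambda/2$ of a subspace $V$ of dimension at most $r$. Then $Q\le2rL$.*

**Proof.** The quantity $\ln\det(\mathrm{Id}+S\Gamma)=\ln\det(\mathrm{Id}+\Gamma^{1/2}S\Gamma^{1/2})$ starts at zero. It has derivative $z_t'\Omega^{-1}z_t$ between doublings and does not decrease at a doubling. Hence, with $\Sigma:=\sum_iS_ia_ia_i'$,

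$$\sum_{t\in I}\Lambda_t\le\ln\det(\mathrm{Id}+S\Gamma)=\ln\det(\mathrm{Id}+\Sigma).$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Take the blocks corresponding to $V$ and $V^\perp$, and use $\ln(1+x)\le x$ on the second:

$$\ln\det(\mathrm{Id}+\Sigma)\le r\ln(1+\operatorname{tr}\Sigma)+\sum_iS_i\operatorname{dist}(a_i,V)^2\le rL+\frac{\lambda^2}4\operatorname{tr}S .$$

The last step uses $\operatorname{tr}\Sigma\le TM^2\operatorname{tr}S\le3T^4(1+M)^4$, from Lemma A.2. Since $E\le2\sum_t\Lambda_t$, the result follows. ∎

**LEMMA A.4.** *For every $P\in[0,T]$, some pair $(\lambda,q)$ in the grid of Algorithm 2 satisfies, for all $u\in\mathcal U(P)$,*

$$\sum_{t=1}^T\left[(\tilde Y_t-\hat Y_t)^2-(\tilde Y_t-\langle u_t,X_t\rangle)^2\right]\le41\sigma^2L(\mathcal D_\sigma(P)+1).$$

**Proof.** Write $\mathcal D=\mathcal D_\sigma(P)$ and measure all losses in units of $\sigma^2$. Let $q$ be the largest grid value not exceeding $p$. Let $\lambda$ be the power of two with

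$$4(\mathcal D+1)/m\le\lambda<8(\mathcal D+1)/m .$$

It belongs to the grid because $m\le T$ and $\mathcal D\le T$.

*Number of epochs.* Let $I$ be an epoch that ends with a closing date, that date included. We claim that $d_\sigma(I,p)>\lambda/4$. Suppose not, and let $V$ be a minimizing subspace, of dimension $r\le\lambda/4$. Each column $(z_{ti})_{t\in I}$ is a vector of $\sigma^{-1}\mathcal A(I,p)$ multiplied by a number in $[0,1]$. It therefore lies within $\lambda/4$ of $V$.

If $r=0$, the second closing requirement fails. If $r\ge1$, then $\lambda\ge4$. Restrict $V$ to the dates before the closing date. Lemma A.3 gives $Q\le2rL\le\lambda L/2\le\lambda L-1$, so the first requirement fails. This proves the claim.

Since $m\lambda/4>\mathcal D$, there are at most $m-1$ closing dates and at most $m$ epochs.

*Closing dates.* Here $f_t=\bar X_t$, so $|\hat e_t|\le\min(1,|y_t|)$. Let $\rho=\max_k|D_{tk}|/\sigma$. The path has absolute error at least $|\hat e_t|-\rho$. The date therefore contributes at most $2\min(1,\rho)=2d_\sigma(\{t\},p)$. All closing dates together contribute at most $2\mathcal D$.

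*Other dates.* After a nonclosing date, $Q\le\lambda L$. Indeed, either $Q+1\le\lambda L$ held before that date, and a date raises $Q$ by at most one, or Lemma A.3 applies with $r=0$.

Suppose $q>0$, and consider an epoch starting at $t_0$. Set $v_{(k,0)}=u_{t_0k}$ and $v_{(k,s)}=(u_{sk}-u_{s-1,k})/q$ for the later dates $s$ of the epoch. Set the other entries to zero. Then $\bar X_t+\sigma\langle v,z_t\rangle=\langle u_t,X_t\rangle$ throughout the epoch. By Lemma A.2, its nonclosing dates contribute at most $\lambda L(2+|v|_1)$. Summing over epochs gives

$$\lambda L(3m+P/q)\le5\lambda Lm\le40L(\mathcal D+1)\qquad\text{[because }q>p/2\text{ and }P/p\le m\text{]}.$$

If $q=0$, then $P<2^{-L}$ and there is one epoch. Apply the same argument to the constant path $u_1$. Replacing $u_1$ by $u_t$ changes the total loss by at most $2T(2M+1)MP\le1$.

In either case the total is at most $40L(\mathcal D+1)+2\mathcal D+1\le41L(\mathcal D+1)$. ∎

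The next lemma is an application of the van Trees inequality (Gill and Levit, 1995). We include the short argument.

**LEMMA A.5.** *Let $\varphi_\omega(x)=\omega^{-1}\cos^2(\pi x/(2\omega))$ on $[-\omega,\omega]$. Suppose each of the vectors $a_1,\dots,a_r$ is at distance at least $\rho>0$ from the span of the others. Let $\mu=\sum_i\theta_ia_i$, where the $\theta_i$ are independent with densities that are translates of $\varphi_\beta$. We observe $\mu+\xi$ and $\mu+\tilde\xi$, where all noise entries are independent with density $\varphi_\omega$. Then every estimator satisfies*

$$\mathrm E|\hat\mu-\mu|_2^2\ge\frac{r}{\pi^2\left(2\omega^{-2}+(\beta\rho)^{-2}\right)}.$$

**Proof.** Let $A$ have columns $a_i$. We may assume that the risk is finite and, after projecting, that $\hat\mu=A\hat\theta$. The joint density of $\theta$ and the data is continuously differentiable with compact support. Let $U$ be the gradient of its logarithm in $\theta$.

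Integration by parts gives $\mathrm E(\hat\theta-\theta)U'=\mathrm{Id}$. The Fisher information of $\varphi_\omega$ is $\pi^2/\omega^2$, so

$$F:=\mathrm EUU'=\pi^2(2\omega^{-2}A'A+\beta^{-2}\mathrm{Id}).$$

Expanding the second moment of $\hat\theta-\theta-F^{-1}U$ shows that $\mathrm E(\hat\theta-\theta)(\hat\theta-\theta)'\succeq F^{-1}$. If $\gamma_j$ are the eigenvalues of $A'A$, the risk is thus at least

$$\operatorname{tr}(A'AF^{-1})=\sum_{j=1}^r\frac1{\pi^2(2\omega^{-2}+\beta^{-2}\gamma_j^{-1})}.$$

The $i$th diagonal entry of $(A'A)^{-1}$ is the inverse squared distance of $a_i$ from the span of the others. Hence $\sum_j\gamma_j^{-1}\le r/\rho^2$, and Jensen's inequality completes the proof. ∎

**LEMMA A.6.** *Assume Condition 2. Let $\kappa\in\{0,1\}$, $n=\lfloor1/\varepsilon_\kappa\rfloor$, and $\sigma\ge Bn^{(1-\kappa)/2}$. Then $\mathcal D_\sigma(P)+1\le CT/n$.*

**Proof.** We have $1\le n\le T$, and the case $n=1$ is trivial. For $n\ge2$, both $\varepsilon_\kappa'$ and $\varepsilon_\kappa''$ are at most $1/n$. The first of these bounds reads

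$$PT^Hn^{\kappa/2}\le T/n. \tag{A.3}$$

In particular $m\le1+P\le2T/n$. Note also that $pm\le2P$.

Since $D_{tk}=K^{-1}\sum_jR_{tj}-R_{tk}$, we have $|D_{tk}-D_{sk}|\le2B|t-s|^H$ and $|D_{tk}|\le2BT^H$.

Cut an interval $I$ into consecutive cells of $n$ dates, the last possibly shorter. Let $V$ consist of the sequences that are constant on cells, so that $\dim V\le|I|/n+1$. For a subinterval $I'$, approximate $D_{\cdot k}1_{I'}$ by one of its values on each cell inside $I'$, and by zero elsewhere. At most two cells are partly covered, so

$$\operatorname{dist}(D_{\cdot k}1_{I'},V)\le2B\left(n^H\sqrt{|I'|}+T^H\sqrt{2n}\right). \tag{A.4}$$

The second term is absent when $I'=I$.

*Case 1: $(1+P)n^{2H+1+\kappa}\le T$.* Sum over at most $m$ disjoint intervals, using $\sum_j\sqrt{|I_j|}\le\sqrt{mT}$:

$$\mathcal D_\sigma(P)\le\frac Tn+m+Cn^{(\kappa-1)/2}\left(n^H\sqrt{mT}+PT^H\sqrt n\right)\le\frac{CT}n .$$

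The last step uses the case assumption and (A.3).

*Case 2: $(1+P)n^{2H+1+\kappa}>T$.* Now $\varepsilon''_\kappa\le1/n$ forces

$$Kn\le T,\qquad KP^2n^{2H+2+\kappa}\le T^2. \tag{A.5}$$

If $P>1$, the second inequality and the case assumption give $KPn\le2T$. Hence $mK\le4T/n$ for every $P$.

Cut $I$ also into consecutive stretches of $Kn$ dates. Enlarge $V$ by the restrictions of every $D_{\cdot k}$ to every stretch, which adds at most $|I|/n+K$ dimensions. Modulo these vectors, each element of $\mathcal A(I,p)$ is either zero or $pD_{\cdot k}1_{I'}$ with $|I'|\le Kn$. Therefore

$$\mathcal D_\sigma(P)\le\frac{2T}n+m(K+1)+CPn^{\kappa/2}\left(n^H\sqrt K+T^H\right)\le\frac{CT}n\qquad\text{[by (A.3)–(A.5)]}.$$

∎

**LEMMA A.7.** *Let $\kappa\in\{0,1\}$. There exist an integer $n\le C/\varepsilon_\kappa$, forecasts with $X_0=0$ and $|X_{tk}-X_{sk}|\le2|t-s|^H$, and sequences $\psi_i\in[0,1]^T$ with disjoint supports, such that:*

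*(i) at least $cT/n$ of the $\psi_i$ satisfy $|\psi_i|_2^2\ge cn$;*

*(ii) whenever all $|\alpha_i|\le n^{-\kappa/2}$, some $u\in\mathcal U(P)$ has $\langle u_t,X_t\rangle=\sum_i\alpha_i\psi_{it}$ for all $t$.*

**Proof.** Use the first construction if $\varepsilon'_\kappa\ge\varepsilon''_\kappa$ and the second otherwise. Forecasts that are not mentioned equal zero and receive no weight.

*First construction.* Let $n=\min\{T,\lceil2/\varepsilon'_\kappa\rceil\}$ and $X_{t1}=-X_{t2}=t^H$ for $t\ge1$. Split the sample into $\nu=\lfloor T/n\rfloor$ cells of $n$ dates, the last absorbing the remainder. Let $\psi_{it}=(t/T)^H$ on cell $i$. For $i\ge\nu/2$, at least $n/2$ dates of cell $i$ exceed $T/8$. This gives (i).

On cell $i$ use the weights $(1\pm\alpha_iT^{-H})/2$. They are constant if $n=T$. Otherwise their variation is at most $2T^{1-H}n^{-1-\kappa/2}\le P$. This gives (ii).

*Second construction.* Let $n=\min\{T,\lceil16/\varepsilon''_\kappa\rceil\}$. Let $J$ be the largest power of two not exceeding

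$$\min\{K/2,\ n^{2H+\kappa},\ T/n\}, \tag{A.6}$$

and let $W$ be a $J\times J$ Hadamard matrix. Form $\nu=\lfloor T/(nJ)\rfloor$ consecutive groups, each made of $J$ cells of $n$ dates. Each cell carries one sequence $\psi$, equal to $\min(j,n+1-j)/n$ at its $j$th date. There are at least $T/(2n)$ cells, and $|\psi|_2^2\ge n/16$. This gives (i).

Label $2J$ of the forecasts by $\pm1,\dots,\pm J$. On the $i$th cell of any group set

$$X_{t,\pm j}=\pm n^HW_{ij}\psi_t .$$

On leftover dates set them to zero and keep the weights unchanged. Then $|X_{tk}-X_{sk}|\le2n^H\min(1,|t-s|/n)\le2|t-s|^H$.

Let $\alpha\in\mathbb R^J$ collect the amplitudes in a group, and put $\theta=n^{-H}W'\alpha/J$. Then $n^HW\theta=\alpha$, and

$$|\theta|_1\le\sqrt J|\theta|_2=n^{-H}|\alpha|_2\le\sqrt J\,n^{-H-\kappa/2}\le1 .$$

Give weight $\max(\pm\theta_j,0)$ to forecast $\pm j$. Split the remaining mass equally between forecasts $+1$ and $-1$. These weights produce the required combination on the group. They lie within $2|\theta|_1$ of a fixed vector, so the path has variation at most

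$$4(\nu-1)\sqrt J\,n^{-H-\kappa/2}\le4TJ^{-1/2}n^{-1-H-\kappa/2}. \tag{A.7}$$

If $T/n$ attains (A.6), which includes the case $n=T$, then $\nu=1$ and the variation is zero. Otherwise $\varepsilon''_\kappa\ge16/n$, and there are two cases.

If $n^{2H+\kappa}$ attains (A.6), then $n^{2H+1+\kappa}<T$, while $(1+P)n^{2H+1+\kappa}\ge16T$. Hence (A.7) is at most $8Tn^{-2H-1-\kappa}\le P$.

If $K/2$ attains (A.6), then $K/T<2/n$, so $(KP^2/T^2)^{1/(2H+2+\kappa)}\ge8/n$. Hence (A.7) is at most $8TK^{-1/2}n^{-1-H-\kappa/2}\le P$.

This gives (ii). ∎
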